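# The Weak-Signal Error Exponent of Sequential Best-Arm Identification with a Backspace

Claude

*Autonomous unpublished manuscript*

## Abstract

A P300 speller identifies the words that a user intends to type by flashing keys and recording noisy brain responses. A language model supplies a prior, and a backspace key allows the user to reject wrong text. We study the smallest probability of misidentifying a sentence of $M$ words with a fixed budget of flashes proportional to $M$. We assume one key per flash, a freely editable display, Gaussian responses with a known baseline and gap $\Delta$, and a language model with positive probabilities and fading memory. We determine the optimal error exponent at every budget in the weak-signal limit $\Delta\to0$. It is the Legendre transform of the growth rate of a nonlinear recursion on the prefix tree, and this growth rate has a closed form for uniformly distributed words. The converse holds for every $\Delta$. A tilted bisection algorithm matches it as $\Delta\to0$, and attains the optimal large-budget slope for every $\Delta$.

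## 1 Introduction

A brain-computer interface (BCI) allows a person to operate a computer through neural activity alone. In the P300 speller, the user attends to one key on a screen, and a flash of that key evokes a slightly larger response than a flash of any other key. One response carries little information, so the choice of flashes governs both speed and accuracy.

Zhou et al. (2023) formulated this choice as a sequence of best-arm identification tasks, one for each word, linked by a language model. With $n_0$ flashes per word, they bounded the error of a top-two Thompson sampling rule in terms of conditional entropies, at the rate $n_0^{-1/2}$ up to a logarithm. They also considered a backspace, which their analysis represents by revealing the correct word at a fixed price.

In a real speller, the backspace is read through the same noise as every other key. The system must divide its budget between advancing and checking text that may be wrong, and neither activity ever gives certainty. This article asks how reliable any such system can be, and which feature of the language model determines the answer.

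**Contributions.** We work with Gaussian responses with a known baseline and gap $\Delta$, single-key flashes, and a display that can be edited freely between flashes.

- We propose a tilted bisection algorithm and prove a finite-sample, exponentially decaying error bound for every language model with positive probabilities (Theorem 1).
- For models that also have fading memory, we prove a converse for all algorithms and all $\Delta$. The two bounds give the exact error exponent at every budget as $\Delta\to0$, and its exact large-budget slope for every $\Delta$ (Theorem 2).
- We evaluate the formula for independent words. The uniform binary case gives the weak-signal reliability function of dyadic hierarchical search at all rates.

### 1.1 Related work

We begin with a single task, then turn to hierarchical search and to spellers.

Fixed-budget best-arm identification was studied by Audibert et al. (2010). With one elevated arm and known means, it becomes the scanning problem of Posner and Rumsey (1966) and Zigangirov (1966); see also Ernst et al. (2020). Castañón (1995) showed that sampling either of the two most likely arms is optimal for a fixed horizon under a symmetry condition. A Brownian version appears in arXiv:2612.07553. Simchi et al. (2027) settled the fixed-confidence problem for the uniform prior. Their potential, the geometric mean of the posterior on $d$ arms, decays at rate $(d-1)/(2d^2)$. Our large-budget slope is this rate, with the backspace counted as one arm. These results concern a single choice among arms, whereas a sentence has exponentially many possibilities arranged in a tree.

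Posterior bisection goes back to Horstein (1963), and modified posterior updates for fixed budgets to Burnashev and Zigangirov (1974). Wang et al. (2016), Dereniowski et al. (2018), and Chiu and Javidi (2020) analyze searches whose queries are restricted to a tree or graph. For binary noise, Chiu and Javidi prove an achievable rate for hierarchical posterior matching that falls short of channel capacity. Their sampling rule is the untilted case of ours. To our knowledge, no earlier work determines the fixed-budget exponent at all rates under the tree constraint, even for the uniform binary tree. Error exponents for unrestricted codes are treated by Gallager (1968) and Csiszár (1980). Our proofs also use multiplicative value functions, as in risk-sensitive control (Howard and Matheson, 1972), and a quadratic steering argument in the style of Blackwell (1956).

For spellers, Speier et al. (2011) incorporated a language model and Ma et al. (2021) used Thompson sampling. Higger et al. (2019) studied adaptive text entry, and Mayya et al. (2017) studied information rates under refractory effects.

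## 2 Sequential best-arm identification with a backspace

The vocabulary is $[J]=\{1,\dots,J\}$, with $J\ge2$. The user intends a sentence $A^*=(A_1^*,\dots,A_M^*)$. When the displayed text is a proper prefix of $A^*$, the user attends to the next word. When it is not a prefix, the user attends to the backspace. After subtracting the known baseline, a flash has mean $\Delta>0$ if its key is attended and mean zero otherwise.

The agent may change the display between flashes. Its action at round $t$ is therefore a string $v_t$ of at most $M$ words, and its reward is

$$
R_t=\Delta\,\mathbb I\{v_t\text{ is a prefix of }A^*\}+\eta_t,
$$

where the $\eta_t$ are independent standard Gaussian variables. Displaying $u$ and flashing word $j$ is the action $uj$. Displaying $v$ and flashing the backspace is equivalent to the action $v$, after replacing $R_t$ by $\Delta-R_t$.

The agent has a total budget of $n$ flashes, may randomize, and finally recommends a sentence $\psi$. Let $P^*(M,n)$ be the infimum of $\mathbb P(\psi\ne A^*)$ over all agents. We measure the budget per word by $b=\Delta^2n/M$, and write $\underline E_\Delta(b)$ and $\overline E_\Delta(b)$ for the lower and upper limits of

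$$
-\frac1M\log P^*\big(M,\lfloor bM/\Delta^2\rfloor\big)\qquad(M\to\infty).
$$

The average word error $M^{-1}\sum_m\mathbb P(\psi_m\ne A_m^*)$, used by Zhou et al. (2023), is within a factor $M$ of the sentence error. It therefore has the same exponents. All logarithms are natural.

### 2.1 Prior specification

A language model assigns a probability $\rho(j\mid u)>0$ to each word $j$ after each finite string $u$. The chain rule defines $\rho(v)$ and $\rho(v\mid u)$ for strings $v$. We write $\rho_M$ for the law of the first $M$ words, and assume $A^*\sim\rho_M$.

**Assumption 1 (Fading memory).** The quantities

$$
g_D=\sup_{u}\max_{v\in[J]^D}\left|\log\frac{\rho(v\mid u)}{\rho(v)}\right|
$$

are finite and satisfy $g_D=o(D)$.

For any model with positive probabilities and a finite context window, $g_D$ is bounded. This includes smoothed $n$-gram models and fixed-window softmax transformers.

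## 3 Tilted bisection

The algorithm splits the prefix tree as evenly as possible. It measures a subtree by a nonlinear sum that gives extra weight to probability spread over many continuations.

### 3.1 Sampling procedure

Set

$$
\lambda_*=\frac{J}{2(J+1)^2},
$$

and fix $\lambda\in[0,\lambda_*)$. Define

$$
\alpha=1-\frac{\lambda}{\lambda_*},\qquad \kappa=\sqrt{\tfrac14-2\lambda},\qquad p(z)=\tfrac12+\kappa\tanh(\kappa z),\qquad r=\frac p{1-p}.
$$

Then

$$
p'=p(1-p)-2\lambda>0,\qquad p(-z)=1-p(z). \tag{1}
$$

Since $\lambda<\lambda_*$, there is a unique $z_J<0$ with $p(z_J)=1/(J+1)$.

**Definition 1 (Tilted sum).** For $w\in(0,\infty)^J$, let $N(t)=\#\{j:\log w_j>t\}$. Let $X$ be the continuous solution of

$$
X'(t)=N(t)\,r\big(t-X(t)\big),\qquad X(t)=t-z_J\ \text{ for }t\le\min_j\log w_j. \tag{2}
$$

The tilted sum is $I_\lambda(w)=\exp X(\max_j\log w_j)$.

At $\lambda=0$ this is the ordinary sum. In general, writing $\|w\|_a=(\sum_jw_j^a)^{1/a}$, Lemma 1 gives

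$$
\|w\|_1\le\|w\|_{1-8\lambda}\le I_\lambda(w)\le\|w\|_\alpha. \tag{3}
$$

Attach an auxiliary leaf above the root of the prefix tree. Every internal vertex now has degree $J+1$. We identify each action $v$ with the edge above $v$.

Given positive weights $L$ on the leaves, define a *message* in each direction along every edge. A leaf sends its weight. An internal vertex sends along an edge the tilted sum of the messages arriving along its other $J$ edges. The algorithm flashes an edge for which the smaller of the two messages is largest.

For weights $w$ on $[J]^M$, let $Z_\lambda(w)$ be the message from the root to the auxiliary leaf. It is obtained by applying $I_\lambda$ recursively from the sentences up to the root.

### 3.2 Stopping rule and decision rule

The algorithm stops when its budget is exhausted and recommends a sentence of highest posterior probability. A second parameter $\gamma\in(0,1]$ tempers the weights. We take $\gamma=1$ for weak signals.

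> **Algorithm 1: Tilted bisection**
>
> **Input:** model $\rho$, budget $n$, parameters $\lambda,\gamma$.
>
> 1. Give each sentence $a$ the weight $\rho(a)^\gamma$. Give the auxiliary leaf the weight $Z_\lambda(\rho_M^\gamma)$.
> 2. For $t=1,\dots,n$:
>    - Compute the messages and choose an edge $v_t$ that maximizes the smaller of its two messages.
>    - Flash $v_t$ and observe $R_t$.
>    - Multiply the weight of each sentence with prefix $v_t$ by $\exp\{\gamma(\Delta R_t-\Delta^2/2)\}$.
> 3. Recommend a sentence of largest weight.

## 4 Theoretical results

We first bound the error of Algorithm 1. Put

$$
\epsilon_\Delta=e^{\Delta^2/8}\left(\tfrac43\Delta+\tfrac12\Delta^2\right),
$$

so that $\epsilon_\Delta\le2.1\Delta$ for $\Delta\le1$.

**Theorem 1.** *For every language model with positive probabilities, all $M,n\ge1$ and $\Delta>0$, and all $\lambda\in[0,\lambda_*)$ and $\gamma\in(0,1]$, Algorithm 1 satisfies*

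$$
\mathbb P(\psi\ne A^*)\le\big[(J+1)Z_\lambda(\rho_M^\gamma)\big]^{1/\gamma}\exp\big\{-(1-\gamma\epsilon_\Delta)\lambda\Delta^2n\big\}.
$$

The prior enters only through $Z_\lambda$. The next theorem shows that, for weak signals, this dependence is optimal on the exponential scale.

**Theorem 2.** *Under Assumption 1, the limit*

$$
\Lambda(\lambda)=\lim_{M\to\infty}\frac1M\log Z_\lambda(\rho_M)
$$

*exists for $0\le\lambda<\lambda_*$. Define*

$$
E(b)=\sup_{0\le\lambda<\lambda_*}\{\lambda b-\Lambda(\lambda)\}.
$$

*For all $b>0$ and $\Delta>0$,*

$$
E(b)-\epsilon_\Delta\lambda_*b\ \le\ \underline E_\Delta(b)\ \le\ \overline E_\Delta(b)\ \le\ E(b). \tag{4}
$$

*In particular, both exponents converge to $E(b)$ as $\Delta\to0$. Moreover, for every fixed $\Delta>0$,*

$$
\lim_{b\to\infty}\frac{\underline E_\Delta(b)}b=\lim_{b\to\infty}\frac{\overline E_\Delta(b)}b=\frac{J}{2(J+1)^2}. \tag{5}
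$$

Thus a sufficiently large constant budget per word makes the whole sentence correct except with exponentially small probability. In contrast, if each word must be committed after its own $n_0$ flashes, a two-point testing bound keeps its error probability above a positive constant independent of $M$.

If $I_\lambda$ is replaced by the lower bound $\|\cdot\|_{1-8\lambda}$ in (3), then $\Lambda$ becomes a multiple of a Rényi entropy rate. The resulting $E$ is the weak-signal sphere-packing form of the joint source-channel exponent. The excess of $I_\lambda$ over this norm therefore measures the price of being restricted to prefix queries.

The proofs rest on a potential $\Phi$ built from the messages. Under pure noise, no flash reduces its expectation by more than a factor $e^{-\lambda\Delta^2}$, and the flash chosen by Algorithm 1 nearly attains this factor. That alone does not give the converse, because an agent can change its behavior as the deadline approaches. We handle this by dividing the sentence into blocks and choosing a separate $\lambda$ for each block according to the remaining budget.

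## 5 Examples

For independent, identically distributed words, homogeneity gives $\Lambda(\lambda)=\log I_\lambda(\rho_1)$. For uniform words, (2) gives

$$
\Lambda(\lambda)=\int_{1/(J+1)}^{1/2}\frac{\mathrm dp}{p(1-p)-2\lambda}-\log J
=\frac1\kappa\operatorname{artanh}\frac{J-1}{2\kappa(J+1)}-\log J.
$$

This function is convex and vanishes at zero. Hence $E(b)>0$ exactly when $b$ exceeds

$$
\Lambda'(0)=2J+4\log J-\frac2J.
$$

| $J$ | Threshold $\Lambda'(0)$ | Shannon threshold $8\log J$ | Slope $\lambda_*$ |
|---|---|---|---|
| 2 | 5.77 | 5.55 | $1/9$ |
| 4 | 13.05 | 11.09 | $0.08$ |
| 100 | 218.40 | 36.84 | $0.0049$ |

One uniform four-way word and two uniform binary words define the same distribution, but their thresholds are $13.05$ and $11.55$. No entropy of the sentence distribution alone can therefore determine the exponent.

## 6 Conclusion

For a Gaussian speller with a backspace and a fading-memory language model, we have determined the optimal fixed-budget exponent in the weak-signal limit. At a fixed gap and a finite budget per word, the two sides of (4) still differ. The model omits group flashes, refractory effects and the time needed to read an edited display. Computing the messages requires a recursion over contexts, so an implementation for a large language model would need an approximation.

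## Appendix A. Proof of Theorem 1

Fix $\lambda$ and write $I=I_\lambda$. Let $|L|$ denote total weight. Let $\mathbb E_0$ denote expectation when the agent receives independent standard Gaussian rewards, whatever it flashes.

### A.1 The tilted sum

**Lemma 1.** *The function $I$ is symmetric, homogeneous of degree one, and continuously differentiable in each argument. It satisfies (3) and*

$$
(w_j/I)^{1-8\lambda}\le\frac{\partial\log I}{\partial\log w_j}\le(w_j/I)^\alpha. \tag{6}
$$

*In particular, $I$ is increasing and strictly exceeds each of its arguments.*

*Proof.* Symmetry and homogeneity follow from (2). Put $z(t)=t-X(t)$, so that $z'=1-Nr(z)$. Initially $Nr(z)=1$. The function $N$ is nonincreasing, and between its jumps $z$ cannot cross an equilibrium. Hence

$$
Nr(z)\le1 \tag{7}
$$

throughout, and $z\in[z_J,0]$ for $t\le\max_j\log w_j$. On $[z_J,0]$,

$$
\frac{r'}r=1-\frac{2\lambda}{p(1-p)}\in[\alpha,1-8\lambda]. \tag{8}
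$$

Vary one log-weight $x$, and let $\nu(t)$ count the other log-weights above $t$. Then $N=\nu+1$ before $x$ and $N=\nu$ after $x$. For $t>x$, differentiating (2) with respect to the switching point gives

$$
q(t):=\partial_xX(t)=r(z(x))\exp\Big\{-\int_x^t\nu(u)\,r'(z(u))\,\mathrm du\Big\}. \tag{9}
$$

This expression is continuous in $x$, and smooth when $x$ differs from the other log-weights. Since $r(0)=1$ and $\nu r(z)=X'$ on $(x,t)$, (8) gives

$$
(1-8\lambda)(x-X(t))\le\log q(t)\le\alpha(x-X(t))\le0.
$$

Taking $t$ large proves (6).

By (6), $I^\alpha-\sum_jw_j^\alpha$ is nonincreasing in each coordinate. It is also homogeneous of degree $\alpha$, so comparing $w$ with $w/2$ shows that it is nonpositive. The lower bound in (3) follows in the same way. ∎

**Lemma 2.** *Let $x<x_1$ and $x_2,\dots,x_J\le x_1$, with $x\notin\{x_2,\dots,x_J\}$. Put*

$$
Y(x)=\log I(e^x,e^{x_2},\dots,e^{x_J}),\qquad q=Y',\qquad C=q(1-q)-Y''.
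$$

*Then*

$$
2\lambda(1-q^2)e^{-(x_1-x)}\le p(Y-x_1)\,C\le2\lambda(1-q^2).
$$

*Proof.* Use the notation of (9) for $t\in[x,x_1]$, and note that $Y=X(x_1)$. Evaluate $p,p',r$ at $z(t)$, and set

$$
P=(1-p)q,\qquad a=\frac{p'}{1-p}=p-\frac{2\lambda}{1-p},\qquad G=\partial_xP-P(1-P)+2\lambda.
$$

Since $\partial_xp=-p'q=-aP$, (1) gives

$$
G=2\lambda(1-q^2)-(1-p)\{q(1-q)-\partial_xq\}. \tag{10}
$$

Using $z'=1-\nu r$ and $r'=p'/(1-p)^2$, we obtain

$$
\partial_t\log P=-a(1-\nu r)-\nu r'=-(\nu+1)a.
$$

By (7), $0<(\nu+1)a\le(\nu+1)p\le1$. Differentiating in $x$ yields

$$
\partial_t\partial_x\log P=(\nu+1)aP\Big(1-\frac{2\lambda}{(1-p)^2}\Big).
$$

Since $G/P=\partial_x\log P-1+P+2\lambda/P$, it follows that

$$
\partial_t(G/P)=2\lambda(\nu+1)a\Big(\frac1P-\frac P{(1-p)^2}\Big)=2\lambda(1-q^2)\,\partial_t(1/P). \tag{11}
$$

On the diagonal $t=x$ we have $P=p(z(x))$, whose total derivative is $p'\{1-(\nu+1)r\}$. At the same point, $\partial_tP=-(\nu+1)rp'$. Thus $\partial_xP=p'$ and $G=0$ at $t=x$.

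Integrate (11) from $x$ to $x_1$. Because $q(t)\le1$ is nonincreasing and $1/P$ is increasing,

$$
0\le G(x_1)\le2\lambda\big(1-q(x_1)^2\big)\Big(1-\frac{P(x_1)}{P(x)}\Big).
$$

Finally, $P(x_1)/P(x)\ge e^{-(x_1-x)}$ and $1-p(z(x_1))=p(Y-x_1)$. Substitution in (10) proves the claim. ∎

### A.2 The potential

Call an edge *balanced* if, at each of its internal endpoints, it delivers a largest incoming message.

**Lemma 3.** *An edge that maximizes the smaller of its two messages is balanced. All balanced edges carry the same unordered pair of messages.*

*Proof.* Suppose $e$ delivers the message $w$ to a vertex $c$, while another edge $e'$ delivers more. The message leaving $c$ along $e'$ also exceeds $w$. Hence $e$ is not a maximizer.

Now let $e$ be balanced and deliver $w$ to its endpoint $c$. On the other edges on the side of $c$, all messages directed toward $c$ are at most $w$, and all messages directed away from $c$ exceed $w$. Such an edge can therefore be balanced only if it is incident to $c$ and delivers exactly $w$. By symmetry of $I$, it then carries the same pair as $e$. ∎

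Define

$$
f(x,y)=\frac{x+y}2+\log\cosh\big(\kappa(x-y)\big),
$$

so that $\partial_xf=p(x-y)$ and $\min(x,y)\le f\le\max(x,y)$. Set

$$
\Phi(L)=e^{f(x,y)},
$$

where $x,y$ are the log-messages on a balanced edge. This potential is homogeneous of degree one. By Lemma 3,

$$
\Phi(L)\ge\text{the smaller message on any edge}. \tag{12}
$$

**Lemma 4.** *Fix an edge $e$. Let $L^s$ be obtained by multiplying the weights on one side of $e$ by $\exp(s)$. Then $H(s)=\log\Phi(L^s)$ is $C^1$ and piecewise $C^2$. The functions $P=H'$ and $\omega=P(1-P)-P'$ satisfy*

$$
0<P<1,\qquad 0\le\omega\le2\lambda.
$$

*If $e$ is balanced for $L$, then also*

$$
\min\{\omega,P(1-P)\}\ge2\lambda e^{-2|s|}.
$$

*Proof.* Let $\mathcal A$ be one side of an edge, and let $X_{\mathcal A}$ be the log-message it sends across that edge. If $\mathcal A$ is a leaf, put $t_{\mathcal A}=-\infty$. Otherwise, its top vertex receives log-messages $x_1\ge\dots\ge x_J$ from subtrees $\mathcal A_1,\dots,\mathcal A_J$, and we put $t_{\mathcal A}=x_1$. In both cases $t_{\mathcal A}<X_{\mathcal A}$. With $Y$ as in Lemma 2, define recursively

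$$
F_{\mathcal A}(x)=\begin{cases}f(x,X_{\mathcal A}),&x\ge t_{\mathcal A},\\ F_{\mathcal A_1}(Y(x)),&x<t_{\mathcal A}.\end{cases} \tag{13}
$$

Write $P_{\mathcal A}=F_{\mathcal A}'$ and $\omega_{\mathcal A}=P_{\mathcal A}(1-P_{\mathcal A})-P_{\mathcal A}'$. We show by induction that $F_{\mathcal A}$ is $C^1$ and piecewise $C^2$, with

$$
0<P_{\mathcal A}(x)\le p(x-X_{\mathcal A}),\qquad 2\lambda e^{-2(t_{\mathcal A}-x)^+}\le\omega_{\mathcal A}(x)\le2\lambda. \tag{14}
$$

For $x>t_{\mathcal A}$, this follows from (1). In particular, it holds for leaves.

At $x=x_1$ we have $Y=X_{\mathcal A}>t_{\mathcal A_1}$, so the two values in (13) agree. Put $z=x_1-X_{\mathcal A}$. By (9), the left derivative is $p(-z)r(z)=p(z)$, which equals the right derivative.

For $x<x_1$, the chain rule gives

$$
P_{\mathcal A}=P_{\mathcal A_1}(Y)\,q>0,\qquad \omega_{\mathcal A}=q^2\omega_{\mathcal A_1}(Y)+P_{\mathcal A_1}(Y)\,C.
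$$

Lemma 2 and the induction hypothesis give $C\ge0$ and

$$
\omega_{\mathcal A}\le2\lambda q^2+2\lambda(1-q^2)=2\lambda.
$$

For the lower bound there are two cases. If $Y\ge t_{\mathcal A_1}$, then $P_{\mathcal A_1}(Y)=p(Y-x_1)$, and

$$
\omega_{\mathcal A}\ge2\lambda\{q^2+(1-q^2)e^{-(x_1-x)}\}\ge2\lambda e^{-(x_1-x)}.
$$

If $Y<t_{\mathcal A_1}$, use $q\ge e^{x-Y}$ from (6) to obtain

$$
\omega_{\mathcal A}\ge2\lambda e^{2(x-Y)}e^{-2(t_{\mathcal A_1}-Y)}\ge2\lambda e^{-2(x_1-x)}.
$$

The difference $d=P_{\mathcal A}-p(\cdot-X_{\mathcal A})$ now satisfies $d'\ge\{1-P_{\mathcal A}-p(\cdot-X_{\mathcal A})\}d$ and $d(t_{\mathcal A})=0$. Hence $d\le0$ to the left of $t_{\mathcal A}$. This completes the induction.

For $x<t_{\mathcal A}$, (14) and $P_{\mathcal A}'\le P_{\mathcal A}$ give

$$
e^{-(t_{\mathcal A}-x)}P_{\mathcal A}(t_{\mathcal A})\le P_{\mathcal A}(x)\le P_{\mathcal A}(t_{\mathcal A}).
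$$

Since $p(1-p)>2\lambda$, we obtain for all $x$

$$
P_{\mathcal A}(1-P_{\mathcal A})\ge2\lambda e^{-(t_{\mathcal A}-x)^+}. \tag{15}
$$

Let $\mathcal A,\mathcal B$ be the sides of $e$, with $\mathcal B$ the side being scaled. The edge is balanced exactly when $s$ lies between $s_-=t_{\mathcal A}-X_{\mathcal B}$ and $s_+=X_{\mathcal A}-t_{\mathcal B}$, and $s_-<s_+$. Outside this interval, (13) follows largest incoming messages until it reaches a balanced edge. Thus

$$
H(s)=F_{\mathcal A}(X_{\mathcal B}+s)\quad(s\le s_+),\qquad H(s)=s+F_{\mathcal B}(X_{\mathcal A}-s)\quad(s\ge s_-).
$$

These two ranges overlap. In the second, $P=1-P_{\mathcal B}$ and $\omega=\omega_{\mathcal B}$. The lemma follows from (14) and (15). ∎

Applying Lemma 4 to leaf edges shows that $\Phi$ is increasing in every weight.

**Lemma 5.** *Let $U\sim\mathcal N(-\Delta^2/2,\Delta^2)$. For every edge,*

$$
\mathbb E\,\Phi(L^U)\ge e^{-\lambda\Delta^2}\Phi(L). \tag{16}
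$$

*For a balanced edge and $\gamma\in(0,1]$,*

$$
\mathbb E\,\Phi(L^{\gamma U})^{1/\gamma}\le e^{-(1-\gamma\epsilon_\Delta)\lambda\Delta^2}\Phi(L)^{1/\gamma}. \tag{17}
$$

*Proof.* Realize $U$ as the value at $h=\Delta^2$ of $U_t=W_t-t/2$, where $W$ is a Brownian motion. The derivative $H'$ is Lipschitz and piecewise $C^1$, so Itô's formula gives

$$
\frac{H(\gamma U_h)-H(0)}\gamma=\int_0^hP\,\mathrm dW-\frac12\int_0^hP^2\,\mathrm dt-\int_0^hc\,\mathrm dt,
$$

where $c=\{\gamma\omega+(1-\gamma)P(1-P)\}/2$ and all functions are evaluated at $\gamma U_t$. Since $P$ is bounded, Girsanov's theorem gives

$$
\frac{\mathbb E\,\Phi(L^{\gamma U})^{1/\gamma}}{\Phi(L)^{1/\gamma}}=\mathbb E_Q\exp\Big\{-\int_0^hc\,\mathrm dt\Big\},
$$

where $U_t$ has drift $P-1/2$ under $Q$. For $\gamma=1$ we have $c\le\lambda$, which proves (16).

For a balanced edge, $c\ge\lambda e^{-2\gamma|U_t|}$. Also $\mathbb E_Q|U_t|\le\sqrt t+t/2$. Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, the ratio is at most

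$$
e^{-\lambda h}+2\lambda\gamma\int_0^h(\sqrt t+t/2)\,\mathrm dt\le e^{-\lambda h}(1+\lambda\gamma h\epsilon_\Delta).
$$

Here we used $\lambda<1/8$. This proves (17). ∎

### A.3 The error bound

We first show that

$$
|L|-\max L\le(J+1)\Phi(L). \tag{18}
$$

If a leaf has at least half the weight, both sides of its edge weigh at least $|L|-\max L$. Otherwise, some internal vertex has all its branches of weight at most $|L|/2$. The edge to its heaviest branch has weight at least $|L|/(J+1)$ on both sides. Messages dominate total weights by (3), so (12) proves (18).

Let $L_t$ be the weights in Algorithm 1. Initially both messages on the auxiliary edge equal $Z_\lambda(\rho_M^\gamma)$. That edge is balanced, so $\Phi(L_0)=Z_\lambda(\rho_M^\gamma)$.

For a sentence $a$, the quantity $L_n(a)^{1/\gamma}$ is its prior probability times its likelihood ratio against pure noise. Therefore

$$
\mathbb P(\psi\ne A^*)=\mathbb E_0\sum_{a\in[J]^M\setminus\{\psi\}}L_n(a)^{1/\gamma}\le\mathbb E_0\big(|L_n|-\max L_n\big)^{1/\gamma}.
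$$

Apply (18), then apply (17) at each of the $n$ rounds. This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

### B.1 The limit and achievability

Homogeneity gives $Z_\lambda(w\otimes w')=Z_\lambda(w)Z_\lambda(w')$. Monotonicity and Assumption 1 then give

$$
\big|\log Z_\lambda(\rho_{M+D})-\log Z_\lambda(\rho_M)-\log Z_\lambda(\rho_D)\big|\le g_D.
$$

Iterating, every limit point of $M^{-1}\log Z_\lambda(\rho_M)$ is within $g_D/D$ of $D^{-1}\log Z_\lambda(\rho_D)$. Hence $\Lambda$ exists, and

$$
\big|\log Z_\lambda(\rho_D)-D\Lambda(\lambda)\big|\le g_D\qquad\text{for all }\lambda\in[0,\lambda_*). \tag{19}
$$

By (3), $\Lambda(0)=0$ and $0\le\Lambda\le\alpha^{-1}\log J$. Thus $0\le E(b)\le\lambda_*b$.

Since $g_1<\infty$, all conditional word probabilities are at least some $\rho_{\min}>0$. Comparison with constant weights gives

$$
\Lambda(\lambda)\ge-z_J+\log\rho_{\min}\longrightarrow\infty\qquad(\lambda\uparrow\lambda_*). \tag{20}
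$$

Theorem 1 with $\gamma=1$ proves the first inequality in (4). For general $\gamma$, the bound $Z_\lambda(\rho_M^\gamma)\le J^{M/\alpha}$ gives

$$
\underline E_\Delta(b)\ge(1-\gamma\epsilon_\Delta)\lambda b-\frac{\log J}{\alpha\gamma}.
$$

Divide by $b$ and let $b\to\infty$, then let $\gamma\downarrow0$ and $\lambda\uparrow\lambda_*$. This gives the lower bound in (5). It remains to prove $\overline E_\Delta(b)\le E(b)$, which also gives the upper bound in (5).

### B.2 Removing a leaf

Extend $\Phi$ to nonnegative weights by $\Phi(L)=\lim_{s\downarrow0}\Phi(L+s\mathbf 1)$. By monotonicity and homogeneity, this agrees with the earlier definition for positive weights. Inequality (16) extends by dominated convergence.

**Lemma 6.** *Let $0<a\le\alpha$, and let $L'$ be obtained from $L$ by lowering one weight. Then*

$$
\Phi(L)^a\le\Phi(L')^a+(J+1)|L|^a.
$$

*Proof.* By taking limits, we may assume that all weights are positive. Lower the chosen weight $w$ continuously, and consider the range in which $\Phi>|L|$.

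In this range, the larger message on a balanced edge exceeds $|L|$, so it comes from an internal vertex. By balance, it is the tilted sum of $J$ messages, each at most the smaller message on that edge. By (3), both messages on the edge are therefore at least $J^{-1/a}\Phi$.

Apply the chain rule in (13) along the path from the chosen leaf to a balanced edge. The upper bounds in (6) telescope, giving

$$
\frac{\partial\log\Phi}{\partial\log w}\le J(w/\Phi)^a.
$$

Equivalently, $\mathrm d(\Phi^a)\le J\,\mathrm d(w^a)$. Integration gives $\Phi(L)^a\le\max\{\Phi(L'),|L|\}^a+J|L|^a$. ∎

### B.3 One block

Consider a sentence made of $m+1$ independent blocks, each with law $\rho_D$. Let $e_m(n)$ be the infimum of the error probability with $n$ flashes, and set $e_m(n)=e_m(0)$ for $n<0$.

Fix an agent for this problem, with $m\ge1$. Extend it beyond its deadline by flashing the empty string. Let $S_k$ be the probability that none of its first $k$ actions properly extends the true first block.

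On that event, the likelihood of the first $k$ rounds does not depend on the later blocks. Given the history and the first block, the later blocks therefore retain their prior. Once the first block is revealed, every flash that does not properly extend it can be simulated. Hence

$$
\mathbb P(\psi\ne A^*)\ge S_k\,e_{m-1}(n-k)\qquad(k\ge0). \tag{21}
$$

For $k>n$, this follows from $S_k\le S_n$.

**Lemma 7.** *Fix $b,\Delta>0$ and $\varepsilon\in(0,1)$, and put $E'=E(b)+2\varepsilon b+\varepsilon$. For all sufficiently large $D$, there is an integer $T$ with the following property. For every $m\ge1$, every agent and every $\theta\ge0$, some $k\in\{0,\dots,T\}$ satisfies*

$$
-\log S_k\le DE'+\theta(\Delta^2k-bD). \tag{22}
$$

*Proof.* By (20), choose $\lambda_1<\lambda_*$ with $\Lambda(\lambda_1)\ge3b+1$. Put $a=1-\lambda_1/\lambda_*$, and consider any $\lambda\in[0,\lambda_1]$.

Define weights $L_k$ on the tree of depth $D$. Start from $\rho_D$, with weight zero on the auxiliary leaf. An action of length at most $D$ multiplies the weights below it by $\exp(\Delta R_k-\Delta^2/2)$. A longer action sets the weight of its length-$D$ prefix to zero. A change of measure gives

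$$
S_k=\mathbb E_0|L_k|.
$$

For an action of the first kind, use (16). For one of the second kind, Lemma 6 gives

$$
\Phi(L_{k-1})\le e^{\varepsilon\Delta^2}\Phi(L_k)+K|L_{k-1}|,
$$

where $K\ge1$ depends only on $J,a,\varepsilon,\Delta$. Together these imply

$$
\mathbb E_0\Phi(L_{k-1})\le e^{(\lambda+\varepsilon)\Delta^2}\mathbb E_0\Phi(L_k)+KS_{k-1}.
$$

By (3), $\Phi(L_T)\le J^{D/a}|L_T|$. Choose $T=\lceil D\log J/(a\varepsilon\Delta^2)\rceil$, so that $J^{D/a}\le e^{\varepsilon\Delta^2T}$. Iteration gives

$$
\Phi(L_0)\le K(T+1)\max_{0\le k\le T}e^{(\lambda+2\varepsilon)\Delta^2k}S_k. \tag{23}
$$

Apply (12) to an edge just below the root. Each of its messages is at least the message sent by some child of the root. Thus, by Assumption 1 and (19),

$$
\log\Phi(L_0)\ge\log\rho_{\min}+(D-1)\Lambda(\lambda)-2g_{D-1}.
$$

The right side is $D\Lambda(\lambda)-o(D)$, uniformly over $\lambda\le\lambda_1$. Also $\log\{K(T+1)\}=o(D)$. For all large $D$, (23) therefore supplies $k\le T$ with

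$$
-\log S_k\le(\lambda+2\varepsilon)\Delta^2k-D\Lambda(\lambda)+\varepsilon D. \tag{24}
$$

Since $\lambda b-\Lambda(\lambda)\le E(b)$, this proves (22) for $\theta\in[2\varepsilon,\lambda_1+2\varepsilon]$.

For $\theta<2\varepsilon$, take $k=0$. For $\theta>\lambda_1+2\varepsilon$, take the $k$ supplied at $\lambda=\lambda_1$. The left side of (24) is nonnegative, so $3\Delta^2k\ge D\Lambda(\lambda_1)-D\ge3bD$. Thus $\Delta^2k-bD\ge0$, and increasing $\theta$ preserves (22). ∎

### B.4 Combining the blocks

For two distinct sentences, the Kullback–Leibler divergence between the laws of $n$ rounds is at most $\Delta^2n/2$. The Bretagnolle–Huber inequality states that $\mathbb P(F)+\mathbb Q(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ for every event $F$ (Lattimore and Szepesvári, 2020, Theorem 14.2). It gives

$$
e_0(n)\ge c_De^{-\Delta^2n^+/2},\qquad c_D=\rho_{\min}^D/2. \tag{25}
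$$

Fix $D,T$ as in Lemma 7. Let $B=\max\{\Delta^2T,bD\}$ and $\zeta>0$. We claim that, for all integers $n$ and $m\ge0$, with $y=\Delta^2n-mbD$,

$$
-\log e_m(n)\le m\Big(DE'+\frac{\zeta B^2}2\Big)+\frac\zeta2(y^+)^2+\frac1{8\zeta}-\log c_D. \tag{26}
$$

For $m=0$, this follows from (25) and $y^+/2\le\zeta(y^+)^2/2+1/(8\zeta)$.

For the induction step, it suffices to consider $n\ge0$. Fix an agent and apply Lemma 7 with $\theta=\zeta y^+$. For the resulting $k$, put $d=\Delta^2k-bD$, so that $|d|\le B$. Passing from $(m,n)$ to $(m-1,n-k)$ replaces $y$ by $y-d$, and

$$
\frac\zeta2\big((y-d)^+\big)^2\le\frac\zeta2(y^+)^2-\theta d+\frac{\zeta B^2}2.
$$

Combine this with (21), (22) and the induction hypothesis. The terms $\theta d$ cancel. The resulting bound holds for every agent, which proves (26).

Finally, return to the language model. Write $M=(m+1)D+\ell$ with $0\le\ell<D$, and reveal the first $\ell$ words to the agent. By Assumption 1, the conditional law of the remaining words dominates $e^{-(m+1)g_D}\rho_D^{\otimes(m+1)}$. Hence

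$$
P^*(M,n)\ge e^{-(m+1)g_D}e_m(n).
$$

For $n=\lfloor bM/\Delta^2\rfloor$ we have $y\le2bD$. Letting $M\to\infty$ in (26) gives

$$
\overline E_\Delta(b)\le E(b)+2\varepsilon b+\varepsilon+\frac{g_D}D+\frac{\zeta B^2}{2D}.
$$

Let $\zeta\downarrow0$, then $D\to\infty$, and then $\varepsilon\downarrow0$. This proves $\overline E_\Delta(b)\le E(b)$ and completes the proof of Theorem 2. ∎
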